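# A SHORT PROOF OF A CHARACTERIZATION OF PROJECTIONS ONTO CLOSED CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a mapping of a real Hilbert space into itself with closed image. Domokos, Ingram, and Marsh showed that $F$ is the metric projection onto a closed convex set exactly when it is idempotent and satisfies two conditions on line segments. We give a short, self-contained proof of their theorem. The proof works in every real inner product space, and closedness of the image becomes a conclusion. We also give a short proof of their companion characterization for continuous mappings.

*2020 Mathematics Subject Classification.* Primary 52A27; Secondary 41A50, 46C05.

*Key words and phrases.* Inner product space, convex set, metric projection, variational inequality.

## 1. Introduction

Throughout, $X$ is a real inner product space, not necessarily complete. If every point of $X$ has exactly one nearest point in a set $C\subset X$, then $C$ is called a *Chebyshev set*, and the mapping that selects this point is the *metric projection* onto $C$. Nonempty closed convex subsets of a Hilbert space are Chebyshev sets. For the history of the converse problem, see [2, Ch. 12]. Nonconvex Chebyshev sets in infinite dimensional Hilbert spaces have recently been announced in [5]. Our subject is the related problem of recognizing the projections onto closed convex sets among all mappings of $X$ into itself.

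We write $\overline{C}$ and $\operatorname{bd}C$ for the closure and boundary of $C$. Once points $x,y\in X$ have been chosen, we put
$$x_t=tx+(1-t)y,\qquad 0\le t\le 1.$$
These points form the segment $[x,y]$. A mapping $F$ is *affine on* $[x,y]$ if $F(x_t)=tF(x)+(1-t)F(y)$ for all $0\le t\le1$.

We recall two earlier results. The first is a form of the classical variational inequality for nearest points [1].

**Theorem 1.1.** (Zarantonello [6, §1]) *Suppose that $X$ is a Hilbert space, $F\colon X\to X$, and $C=F(X)$. In order that $C$ be closed and convex, with $F$ as its metric projection, it is necessary and sufficient that*
$$\langle x-F(x),\,c-F(x)\rangle\le 0\quad\text{for all }x\in X\text{ and }c\in C. \tag{V}$$

The second extends a characterization of projections onto convex cones due to Ingram and Marsh [4]. The properties named in it are listed in Section 2.

**Theorem 1.2.** (Domokos, Ingram, and Marsh [3, Theorem 4.3]) *Suppose that $X$ is a Hilbert space and that $F\colon X\to X$ has closed image $C$. In order that $C$ be convex, with $F$ as its metric projection, it is necessary and sufficient that $F$ satisfy* (F1), (F2), *and at least one of* (F3) *and* (F4).

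The only earlier proof of Theorem 1.2 known to us is the original one. For sufficiency, it first establishes convexity. It takes a gap in $C$, separates a collinear from a noncollinear case, and finds an acute angle in a triangle. It then invokes the existence of the metric projection onto $C$ and compares that mapping with $F$. Each of these two stages is completed once for (F4) and once for (F3). For necessity, it uses projections onto three auxiliary cones, together with lemmas from [4].

Our aim is to replace this with a direct argument. We show that any violation of (V) produces one segment on which (F3) and (F4) both fail. The midpoint computation that does this appears in the proof of [3, Theorem 4.1], where it is applied to specially constructed points. The simplification comes from applying it to an arbitrary violation of (V). Convexity, closedness, and the nearest point property then follow together, and the existence theorem for projections is never needed. Necessity is also read off from (V), without cones.

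None of the cited results is assumed below. In particular, Theorem 1.1 is reproved in a few lines in Section 2.

## 2. Preliminaries

The two observations in this section are classical [1, 6]. The half-space argument in the second is also familiar from proofs of convexity of Chebyshev sets.

**Observation 2.1.** *Let $C\subset X$, $x\in X$, and $q\in C$. If $\langle x-q,c-q\rangle\le0$ for all $c\in C$, then $q$ is the unique point of $C$ nearest to $x$. Conversely, these inequalities hold if $C$ is convex and $q$ is a point of $C$ nearest to $x$.*

*Proof.* For $c\in C$ and $0<t\le1$,
$$\|x-q-t(c-q)\|^2-\|x-q\|^2=t^2\|c-q\|^2-2t\langle x-q,c-q\rangle .$$
Taking $t=1$ proves the first statement. In the second, the left side is nonnegative; divide by $t$ and let $t\to0$. □

**Observation 2.2.** *Let $F\colon X\to X$ and $C=F(X)$. Then* (V) *holds if and only if $C$ is closed and convex and $F$ is the metric projection onto $C$.*

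*Proof.* In view of Observation 2.1, we need only show that (V) makes $C$ closed and convex. For each $x\in X$, the set
$$H_x=\{c\in X\mid \langle x-F(x),c-F(x)\rangle\le0\}$$
is closed and convex, and it contains $C$ by (V). If $x\notin C$, then $x\ne F(x)$, so $x\notin H_x$. Hence $C=\bigcap_{x\in X}H_x$. □

For a mapping $F\colon X\to X$ with image $C$, the four properties introduced in [3] can be stated as follows.

**(F1)** $F\circ F=F$.

**(F2)** If $x\notin C$, $y\in C$, and $\langle x-F(x),y-F(x)\rangle\ge0$, then $F(x_t)=tF(x)+(1-t)y$ for all $0\le t\le1$.

**(F3)** If $x,y\in\overline{X\setminus C}$ and $F$ is affine on $[x,y]$, then $\langle z-F(z),F(x)-F(y)\rangle=0$ for both $z=x$ and $z=y$.

**(F4)** If $x,y\in X$, then $\langle z-F(z),F(x)-F(y)\rangle=0$ for some $z\in[x,y]$.

Property (F1) says that $C$ is the set of fixed points of $F$. Properties (F3) and (F4) both concern the zeros of the function
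$$g(t)=\langle x_t-F(x_t),\,F(x)-F(y)\rangle,\qquad 0\le t\le1,$$
associated with the pair $x,y$. The conclusion of (F3) is that $g(0)=g(1)=0$, and that of (F4) is that $g$ has a zero.

## 3. Properties of metric projections onto closed convex sets

Here we prove necessity. In both theorems, (V) is available by Observation 2.2.

**Theorem 3.1.** *If $F$ is the metric projection of $X$ onto a closed convex set $C$, then $F$ satisfies* (F1), (F2), *and* (F3).

*Proof.* Each point of $C$ is its own nearest point, which gives (F1).

Let $x$ and $y$ be as in (F2), and put $p=F(x)$. The hypothesis of (F2) and (V) together give $\langle x-p,y-p\rangle=0$. The point $q=tp+(1-t)y$ belongs to $C$. Moreover, $x_t-q=t(x-p)$, and $q-p=(1-t)(y-p)$ is orthogonal to $x-p$. Therefore
$$\langle x_t-q,c-q\rangle=t\langle x-p,c-p\rangle\le0\quad\text{for all }c\in C.$$
By Observation 2.1, $F(x_t)=q$. This is (F2).

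For (F3), let $F$ be affine on $[x,y]$. Applying (V) at $x_t$, with $c=F(x)$ and with $c=F(y)$, gives
$$(1-t)\,g(t)\le0\le t\,g(t).$$
So $g$ vanishes on $(0,1)$. Since $g$ is an affine function of $t$, it also vanishes at $0$ and $1$. □

For (F4) we keep the intermediate value argument of [3, Theorem 3.2], and include the usual proof of continuity [1].

**Theorem 3.2.** *If $F$ is the metric projection of $X$ onto a closed convex set, then $F$ is continuous and satisfies* (F4).

*Proof.* For any $x,y\in X$, (V) gives $g(0)\le0\le g(1)$. Hence
$$0\le g(1)-g(0)=\langle x-y,F(x)-F(y)\rangle-\|F(x)-F(y)\|^2,$$
and the Cauchy–Schwarz inequality yields $\|F(x)-F(y)\|\le\|x-y\|$. Thus $F$ and $g$ are continuous, and $g$ has a zero in $[0,1]$. □

## 4. Characterizations

We now prove sufficiency, treating (F3) and (F4) at the same time.

**Theorem 4.1.** *If $F\colon X\to X$ satisfies* (F1), (F2), *and at least one of* (F3) *and* (F4), *then $F$ satisfies* (V).

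*Proof.* By (F1), $C=F(X)$ is the set of fixed points of $F$. Suppose that (V) fails. Then there are $x\in X$ and $y\in C$ such that, with $p=F(x)$,
$$\langle x-p,\,y-p\rangle>0.$$
In particular $x\neq p$, so $x\notin C$, and (F2) gives $F(x_t)=tp+(1-t)y$. Let $w=x_{1/2}$. Then
$$x_t-F(x_t)=t(x-p)\qquad\text{and}\qquad F(w)-F(x)=\tfrac12(y-p).$$
The segment $[x,w]$ consists of the points $x_t$ with $\frac12\le t\le1$, so
$$\langle z-F(z),\,F(w)-F(x)\rangle>0\quad\text{for all }z\in[x,w]. \tag{1}$$
Thus (F4) fails for the pair $x,w$. So does (F3), because $F$ is affine on $[x,w]$ and, by (1), neither $x$ nor $w$ is in $C$. This contradicts the hypothesis. □

Combining Observation 2.2 with Theorems 3.1, 3.2, and 4.1, we obtain Theorem 1.2 without its assumptions of completeness and closedness.

**Theorem 4.2.** *Let $X$ be a real inner product space, let $F\colon X\to X$ be any mapping, and let $C=F(X)$. The following are equivalent.*

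(a) *$C$ is closed and convex, and $F$ is the metric projection onto $C$.*

(b) *$F$ satisfies* (F1), (F2), *and* (F3).

(c) *$F$ satisfies* (F1), (F2), *and* (F4).

For continuous mappings, [3, Theorem 4.4] replaces (F2) in (c) by the following weaker property.

**(F2′)** If $x\notin C$, $y\in\operatorname{bd}C$, $[x,y]\cap C=\{y\}$, and $\langle x-F(x),y-F(x)\rangle>0$, then $F$ maps $[x,y]$ into the convex hull of $\{x,F(x),y\}$.

This companion result also follows from (V). As in [3], the goal is to obtain (1) on a short segment. The argument there appeals to continuity for the inequality $\langle u-F(u),F(u)-F(x)\rangle>0$ at points $u$ near $x$. The left side vanishes at $u=x$, so continuity alone does not supply it. The proof below avoids that inequality.

**Theorem 4.3.** *Let $X$ be a real inner product space, and let $F\colon X\to X$ be continuous with image $C$. Then statement* (a) *of Theorem 4.2 holds if and only if $F$ satisfies* (F1), (F2′), *and* (F4).

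*Proof.* If (a) holds, then Section 3 gives (F1) and (F4), and (V) makes (F2′) vacuous.

Conversely, assume the three properties. The set $C$ is closed, being the set of fixed points of $F$. By Observation 2.2, it suffices to prove (V). Suppose that $\langle u-p,v-p\rangle>0$, where $u\in X$, $v\in C$, and $p=F(u)$. Both $u-p$ and $v-p$ are nonzero, so bilinearity gives
$$\langle a-p,\,b-p\rangle>0\quad\text{for all }a,b\in[u,v]. \tag{2}$$

Moving from $u$ toward $v$, let $y$ be the first point of $C$, and let $x$ be the last point of $[u,y]$ with $F(x)=p$. These points exist because $C$ and $F^{-1}(p)$ are closed. By (2), $x\ne p$, so $x\notin C$. Hence $x\ne y$, $[x,y]\cap C=\{y\}$, and $y\in\operatorname{bd}C$. Together with (2), this shows that (F2′) applies to $x$ and $y$.

By (2), the vector $z-F(z)$ has positive inner product with both $x-p$ and $y-p$ when $z=x$. By continuity, there is $w\in[x,y]\setminus\{x\}$ such that the same is true for all $z\in[x,w]$. Property (F2′) gives
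$$F(w)-F(x)=\alpha(x-p)+\beta(y-p)\quad\text{with }\alpha,\beta\ge0.$$
The choice of $x$ ensures that $F(w)\ne p$, so $\alpha$ and $\beta$ are not both zero. Therefore (1) holds, contradicting (F4). □

## 5. Examples

Although completeness and closedness could be removed, the remaining hypotheses of Theorem 4.1 cannot. Each mapping below has a closed convex image but is not the metric projection onto it.

**Example 5.1.** *Properties* (F2), (F3), *and* (F4) *do not suffice without* (F1).

*Proof.* Let $F\colon\mathbb R\to\mathbb R$ interchange $0$ and $1$ and fix all other points. Then $C=\mathbb R$, so (F2) and (F3) are vacuous. Property (F4) is trivial when $x=y$, and otherwise we may take for $z$ any fixed point in $[x,y]$. The metric projection onto $C$ is the identity, which differs from $F$. □

**Example 5.2.** *Properties* (F1), (F3), *and* (F4) *do not suffice without* (F2), *and continuity cannot be omitted from Theorem 4.3.*

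*Proof.* On $\mathbb R$, let $F(x)=x$ for $x\le0$ and $F(x)=-1$ for $x>0$. This mapping is idempotent, but it is not the metric projection onto $C=(-\infty,0]$.

On $[0,\infty)$ it takes only two values, so it is constant on any segment there on which it is affine. This gives (F3). If $F(x)\ne F(y)$, then one of $x,y$ is fixed by $F$ and serves as $z$ in (F4); otherwise any $z$ will do. Finally, in (F2′) we must have $x>0$ and $y=0$, and then $F([x,y])=\{F(x),y\}$. So (F2′) holds as well. □

**Example 5.3.** *Properties* (F1) *and* (F2) *alone do not suffice.*

*Proof.* We use one linear piece of the mapping in [3, Example 5.2]. On $\mathbb R^2$, let $F(s,t)=(s+t,0)$. Being linear and idempotent, $F$ satisfies (F1) and (F2). However, $F(0,1)=(1,0)$, while the point of its image nearest to $(0,1)$ is the origin. □
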